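# Generic Sufficiency of First-Order Conditions in D.C. Vector Optimization with Essentially Polyhedral Concave Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the vector problem

$$(VP_v)\quad\begin{cases}\mathbb R^p_+\text{-Minimize } \big(f_i(x)-g_i(x)-\langle v,x\rangle\big)_{i=1,\dots,p}\\ \text{subject to } x\in C \text{ and } h_j(x)-k_j(x)\leqslant 0,\ j=1,\dots,m,\end{cases}$$

where $C\subset\mathbb R^n$ is closed and convex, $f_i,g_i,h_j,k_j$ are finite convex functions, and $v\in\mathbb R^n$ is a perturbation. Its Karush–Kuhn–Tucker rule is known to be sufficient for local weak minimality when the $g_i$ and $k_j$ are polyhedral. We show, without constraints, that sufficiency for all convex $f_i$ forces the $g_i$ to be locally polyhedral. For almost every $v$, much less is needed.

Our main result bounds the measure of the set of $v$ for which a scalar function $f-g-\langle v,\cdot\rangle$ has a directionally stationary point that is not a local minimizer, with $x$ and $v$ confined to balls. The bound does not depend on $f$. It vanishes for a class of functions $g$ which we call essentially polyhedral. This class contains the pointwise maxima of affine functions whose slopes form a set of zero length, and all convergent series of such maxima. The threshold dimension one for the set of slopes is sharp.

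If the $g_i$ and $k_j$ are essentially polyhedral, then for almost every $v$ the rule with bounded multipliers is sufficient for $(VP_v)$, except for objective values in a null union of lines parallel to $(1,\dots,1)$. For expectations of polyhedral functions we determine exactly when scalar generic sufficiency holds for every $f$.

**Mathematics Subject Classifications.** Primary: 90C29, 90C26; Secondary: 49K30, 52A41.

**Key words:** Vector optimization, Difference of convex mappings, Sufficient optimality conditions, Generic perturbation, Monge–Ampère measure.

## 1. Introduction

First-order necessary conditions for problems given by differences of convex (d.c.) functions are well understood, but few situations are known in which they are sufficient. Hiriart-Urruty [10] proved that $\partial g(\bar x)\subset\partial f(\bar x)$ characterizes the local minimizers of $f-g$ when $g$ is polyhedral. This fact is basic to the polyhedral d.c. programming of Pham Dinh and Le Thi [18]. Taa [22] obtained a multiplier rule for vector problems with d.c. constraints, and proved the sufficiency of its Karush–Kuhn–Tucker form when all the subtracted functions are polyhedral. Huong, Huyen and Yen [11] treated generalized polyhedral functions on locally convex spaces. The question has practical weight, since algorithms such as those of [7, 14, 16] are designed to find points satisfying first-order conditions.

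Outside the polyhedral case, other kinds of information have been used. Dür [5] and Bomze and Lemaréchal [1] work with whole families of $\varepsilon$-subdifferentials. Cui, Chang, Hong and Pang [3] use second-order conditions for piecewise linear-quadratic data. The generic results of Spingarn and Rockafellar [21] and of Drusvyatskiy, Ioffe and Lewis [4] are also of second order, and require smooth or semialgebraic data.

Here we ask, in finite dimension, how far the first-order rule alone remains sufficient when the convex parts are arbitrary. If no exception is allowed, the polyhedral hypothesis can only be localized (Theorem 3.1). If a null set of linear perturbations is allowed, the answer is very different. We attach to $g$ and a ball $B$ a number $\kappa_B(g)$, which measures the curvature of $g$ while ignoring polyhedral kinks. We prove (Theorem 3.3) that the vectors $v$ of norm at most $R$ for which $f-g-\langle v,\cdot\rangle$ has a stationary point inside $B$ that is not a local minimizer form a set of measure at most

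$$C_n\,\kappa_B(g)\,(R+\mathrm{Lip}_B\,g)^{n-1},$$

whatever the convex function $f$. The number $\kappa_B(g)$ can vanish even when $g$ is strictly convex.

For the maxima of affine functions with slopes in a compact set $T$, and arbitrary convex $f$, this leads to the following picture (Corollary 3.3).

- The rule is always sufficient if and only if $T$ is finite.
- It is sufficient for almost every $v$ if $T$ has zero length.
- It can fail for a set of $v$ of positive measure if $T$ has Hausdorff dimension greater than one.

Theorem 3.4 carries generic sufficiency over to vector problems with d.c. constraints, for bounded multipliers and off a negligible set of objective values. The vanishing of $\kappa_B(g)$ for all $B$ is also necessary for scalar generic sufficiency when $n=1$, and when $g$ is an expectation of polyhedral functions. We do not claim that it is necessary in general.

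The proof has two ingredients. The first (Theorem 3.2) says that first-order contact of a d.c. function with any convex function implies local minimality for almost every slope. It rests on Aleksandrov's method of contact sets. The second is a covering lemma for $\varepsilon$-subdifferentials. It is a version, at varying scales, of the cap covering argument of Ewald, Larman and Rogers [6], whose relevance to d.c. functions was shown by Pavlica and Zajíček [17] and by Fu, Pokorný and Rataj [9]. Its engulfing step is akin to that of Caffarelli and Gutiérrez [2].

Section 2 contains the definitions and the covering lemma. Section 3 proves the sufficiency theorems and examines their sharpness. Section 4 treats stochastic programming.

## 2. Preliminary

We write $|A|$ for the Lebesgue outer measure of $A$, $\mathbb B_\rho$ for the closed Euclidean ball of radius $\rho$ about $0$, and $\omega_n=|\mathbb B_1|$, with $\omega_0=1$. Balls are closed and have positive radius. The Lipschitz constant of $\psi$ on a ball $B$ is $\mathrm{Lip}_B\,\psi$. Convex functions are finite on $\mathbb R^n$ unless stated otherwise. A convex function is *locally polyhedral* if near each point it is a maximum of finitely many affine functions. Other notation from convex analysis is that of [19].

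In $(VP_v)$ put $F_i=f_i-g_i$ and $H_j=h_j-k_j$. The convex cone constraint and the affine equation of [22] can be included in $C$. A feasible point is a *local weak minimal solution* if it has a neighborhood in which no feasible point makes all the objectives strictly smaller.

**DEFINITION 2.1.** A feasible point $\bar x$ is a *KKT point* of $(VP_v)$ if, for all $x_i^*\in\partial g_i(\bar x)$ and $w_j^*\in\partial k_j(\bar x)$, there exist $\alpha\in\mathbb R^p_+$ with $\sum_i\alpha_i=1$ and $\beta\in\mathbb R^m_+$ with $\beta_jH_j(\bar x)=0$ such that

$$\sum_i\alpha_i(x_i^*+v)+\sum_j\beta_jw_j^*\in\sum_i\alpha_i\partial f_i(\bar x)+\sum_j\beta_j\partial h_j(\bar x)+N_C(\bar x).\tag{1}$$

It has *bounded multipliers* if $\beta$ can be taken in a bounded set independent of the chosen subgradients.

Boundedness is automatic when $m=0$. It also follows from the Slater-type condition

**(CQ)** for all $w_j^*\in\partial k_j(\bar x)$ there is $x_0\in C$ such that $h_j(x_0)<k_j(\bar x)+\langle w_j^*,x_0-\bar x\rangle$ whenever $H_j(\bar x)=0$.

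**LEMMA 2.1.** *Let (CQ) hold at a feasible point $\bar x$. If $\bar x$ is a local weak minimal solution, it is a KKT point. If it is a KKT point, it has bounded multipliers.*

*Proof.* At a local weak minimal solution, [22, Theorem 3.1] gives (1) and complementarity with nonnegative $(\alpha,\beta)\neq0$. The subgradient inequality for (1) at $x_0$ reads

$$\sum_j\beta_j\big[k_j(\bar x)+\langle w_j^*,x_0-\bar x\rangle-h_j(x_0)\big]\leqslant\sum_i\alpha_i\big[f_i(x_0)-f_i(\bar x)-\langle x_i^*+v,x_0-\bar x\rangle\big].$$

Hence $\alpha\ne0$, and we can normalize. The sets $\partial k_j(\bar x)$ are compact, so finitely many points $x_0$ serve all the $w_j^*$, with a uniform margin in (CQ). The same inequality then bounds $\beta$. □

For $p=1$ without constraints, Definition 2.1 becomes

$$\partial g(x)+v\subset\partial f(x),\tag{2}$$

or equivalently $(f-g)'(x;d)\geqslant\langle v,d\rangle$ for all $d$. We then call $(x,v)$ a *stationary pair* of $f-g$. It is *spurious* if $x$ is not a local minimizer of $f-g-\langle v,\cdot\rangle$. Put

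$$\Sigma(f,g)=\{v:\ (x,v)\text{ is spurious for some }x\},$$

and define $\Sigma_B(f,g)$ in the same way with $x\in\operatorname{Int}B$.

Stationarity can be tested on rational directions, and local minimality is an $F_\sigma$ condition on $(x,v)$. So the spurious pairs form a Borel set. This remains true jointly in a finite-dimensional parameter on which $f$ depends continuously.

We recall two standard results.

**PROPOSITION 2.1** [8, Chapter 2], [19]. *Let $\psi,\chi$ be convex.*

(a) *Almost every $z$ lies in $\partial\psi(x)$ for at most one $x$. This also holds for proper lower semicontinuous convex $\psi$.*

(b) *For Borel $A$ the set $\partial\psi(A)$ is measurable, and $\mu_\psi(A)=|\partial\psi(A)|$ defines a Borel measure which is finite on compact sets. Moreover $\mu_{\psi+\chi}\geqslant\mu_\psi$.*

(c) *If convex functions $\psi_\eta$ tend to $\psi$ locally uniformly, then $\limsup\mu_{\psi_\eta}(N)\leqslant\mu_\psi(N)$ for compact $N$.*

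**PROPOSITION 2.2** (Choquet; see [12, Section 30]). *The projection to $\mathbb R^l$ of a Borel set $S\subset\mathbb R^k\times\mathbb R^l$ is measurable. Its measure is the supremum of the measures of the projections of the compact subsets of $S$.*

The next notion will replace polyhedrality.

**DEFINITION 2.2.** Let $g$ be convex and $B$ a ball. The number $\kappa_B(g)$ is the infimum of the $L\geqslant0$ for which there are continuous convex functions $r,\gamma_1,\gamma_2,\dots$ on $B$ such that

- $g=\max_j\gamma_j$ on $B$, the maximum being attained at every point;
- $r-\gamma_j$ is convex for every $j$;
- $r$ is $L$-Lipschitz.

We call $g$ *essentially polyhedral* if $\kappa_B(g)=0$ for every ball $B$.

Thus one function $r$ dominates the curvature of all the pieces, and passing from one piece to another costs nothing. Polyhedral functions correspond to finitely many pieces and $r=0$.

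Let $\mathcal H^1_\infty(T)$ be the infimum of $\sum_k\operatorname{diam}T_k$ over the countable covers $(T_k)$ of $T$. It vanishes exactly when $T$ has zero length, that is, zero one-dimensional Hausdorff measure.

**PROPOSITION 2.3.** *Let $g,\tilde g,g^1,g^2,\dots$ be convex.*

(a) *$\kappa_B(g)\leqslant\mathrm{Lip}_B(g-a)$ for every affine $a$, and $\kappa_B(sg+t\tilde g)\leqslant s\kappa_B(g)+t\kappa_B(\tilde g)$ for $s,t\geqslant0$.*

(b) *Let $g=\max_kg^k$ on $B$, the maximum being attained. Then $\kappa_B(g)\leqslant\sum_k\kappa_B(g^k)$. If all the $g^k$ have $\varepsilon$-Lipschitz gradients, then $\kappa_B(g)$ is at most $\varepsilon$ times the radius of $B$.*

(c) *If $\partial g(x)$ meets a set $T$ for every $x\in B$, then $\kappa_B(g)\leqslant\mathcal H^1_\infty(T)$.*

(d) *If $g=\sum_kg^k$ pointwise on $\mathbb R^n$ and every $g^k$ is essentially polyhedral, so is $g$.*

*Proof.* (a) For the first claim take $\gamma_j=g$ and $r=g-a$. For the second take the pieces $s\gamma_j+t\tilde\gamma_l$ and the function $sr+t\tilde r$.

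(b) Let $r_k$ be as in Definition 2.2 for $g^k$, normalized to vanish at the center $x_B$ of $B$. If the Lipschitz constants are summable, take all the pieces of all the $g^k$ and $r=\sum_kr_k$. For the second claim take $\gamma_k=g^k$ and $r=\frac\varepsilon2\|\cdot-x_B\|^2$.

(c) We may assume $T\subset\operatorname{dom}g^*$. Cover $T$ by nonempty bounded subsets $T_k$, and put $g^k=\sup_{t\in T_k}\{\langle t,\cdot\rangle-g^*(t)\}$. Then $g=\max_kg^k$ on $B$. For $t_k\in T_k$, the function $g^k-\langle t_k,\cdot\rangle$ is $(\operatorname{diam}T_k)$-Lipschitz. Apply (a) and (b).

(d) The tails of the series are convex and tend to $0$ pointwise, hence locally uniformly. Their Lipschitz constants on $B$ therefore tend to $0$. Apply (a). □

For example, $\sum_k2^{-k}|\langle a_k,x\rangle-b_k|$ is essentially polyhedral for bounded $(a_k,b_k)$. It is strictly convex if these pairs are dense in the unit sphere of $\mathbb R^{n+1}$.

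We need approximate subdifferentials relative to a ball $B$. For a continuous convex function $\psi$ on $B$ and $\xi\in B$, put

$$q_\psi(\xi,z)=\max_{y\in B}\{\psi(\xi)+\langle z,y-\xi\rangle-\psi(y)\},\qquad\partial_\tau\psi(\xi)=\{z:\ q_\psi(\xi,z)\leqslant\tau\}.$$

The function $q_\psi$ is nonnegative, continuous, and convex in $z$. For $\xi\in\operatorname{Int}B$ we have $\partial_0\psi(\xi)=\partial\psi(\xi)$, and for $\tau>0$ the set $\partial_\tau\psi(\xi)$ is compact and convex with nonempty interior. The map $(\xi,\tau)\mapsto\partial_\tau\psi(\xi)$ is locally bounded with closed graph on $\operatorname{Int}B\times\mathbb R_+$. From the definition,

$$q_\psi(\xi,z)-q_\psi(\xi',z)=\psi(\xi)-\psi(\xi')-\langle z,\xi-\xi'\rangle,\tag{3}$$

$$q_{\psi+\chi}(\xi,z+z')\leqslant q_\psi(\xi,z)+q_\chi(\xi,z'),\tag{4}$$

$$\partial_{t\tau}\psi(\xi)-z\subset t\,(\partial_\tau\psi(\xi)-z)\quad\text{for }z\in\partial\psi(\xi),\ t\geqslant1.\tag{5}$$

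**LEMMA 2.2.** *Let $\psi_1,\psi_2,\psi_3$ be continuous convex functions on $B$, with sum $\psi$. Let $(\xi_i,\tau_i)_{i\in I}$ be any family with $\xi_i\in\operatorname{Int}B$, $\tau_i>0$ and $\sup_i\tau_i<\infty$. If a set $W$ contains every $K_i:=\partial_{\tau_i}\psi(\xi_i)$, then*

$$\Big|\bigcup_{i\in I}\big(\partial_{2\tau_i}\psi_1(\xi_i)-\partial_{2\tau_i}\psi_2(\xi_i)\big)\Big|\leqslant c_n|W|,$$

*where $c_n$ depends only on $n$.*

*Proof.* Let $o_i$ be the centroid of $K_i$, and call $K_i'=o_i+\frac12(K_i-o_i)$ the core of $K_i$. Minkowski's inclusion $o_i-K_i\subset n(K_i-o_i)$ (see [20]) gives

$$K_i-K_i\subset(n+1)(K_i-o_i),\qquad K_i'+\frac{K_i-K_i}{2(n+1)}\subset K_i.\tag{6}$$

Group the indices by the dyadic size of $\tau_i$, largest first. In each group choose a maximal family of cores which are disjoint from each other and from those already chosen. This gives a countable set $I_0\subset I$ with disjoint cores such that every $j\in I$ admits $i\in I_0$ with $\tau_j\leqslant2\tau_i$ and a point $z_0\in K_i'\cap K_j'$.

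Fix such $i,j,z_0$. By (3), the function $a=q_\psi(\xi_i,\cdot)-q_\psi(\xi_j,\cdot)$ is affine. We have $a(z_0)\leqslant\tau_i$, and $a\geqslant-\tau_j$ on $K_j$. By the second inclusion of (6), the oscillation of $a$ on $K_j$ is at most

$$2(n+1)(\tau_i+\tau_j)\leqslant6(n+1)\tau_i.$$

Take $z_1\in\partial_{2\tau_j}\psi_1(\xi_j)$, $z_2\in\partial_{2\tau_j}\psi_2(\xi_j)$ and $z_3\in\partial\psi_3(\xi_j)$, and let $z$ be their sum. By (4) and (5), $z=z'+3(z'-z'')$ for some $z',z''\in K_j$. Hence $a(z)\leqslant\tau_i+24(n+1)\tau_i$. Applying (3) to each $\psi_l$, we obtain

$$\sum_{l=1}^3q_{\psi_l}(\xi_i,z_l)=\sum_{l=1}^3q_{\psi_l}(\xi_j,z_l)+a(z)\leqslant t\tau_i,\qquad t:=24n+33.$$

So $z_l\in\partial_{t\tau_i}\psi_l(\xi_i)$ for each $l$.

Choose $u_l\in\partial\psi_l(\xi_i)$, depending only on $i$, with sum $u$. By (4), $\partial_{\tau_i}\psi_l(\xi_i)-u_l\subset K_i-u$. Then (5) gives $z_l-u_l\in t(K_i-u)$, and therefore

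$$z_1-z_2\in u_1-u_2+t(K_i-K_i).$$

The set on the right depends only on $i$. By (6), its measure is at most $(2t(n+1))^n|K_i'|$. Summing over the disjoint cores proves the lemma. □

## 3. Optimality Conditions

We begin with a converse to the sufficiency result of [22].

**THEOREM 3.1.** *Let $g_1,\dots,g_p$ be convex, $C=\mathbb R^n$ and $m=0$. The following are equivalent.*

(a) *For all convex $f_1,\dots,f_p$, every KKT point of $(VP_0)$ is a local weak minimal solution.*

(b) *Every $g_i$ is locally polyhedral.*

*Proof.* The implication (b) ⇒ (a) is [22, Proposition 3.1], applied to polyhedral functions which agree with the $g_i$ near the point.

Assume (a). We claim that $g=g_1$ satisfies, for every $\bar x$,

$$g(x)=g(\bar x)+g'(\bar x;x-\bar x)\quad\text{for }x\text{ near }\bar x.\tag{7}$$

Suppose not, with $\bar x=0$. Then there are $x_k\to0$ with $g(x_k)>g(0)+g'(0;x_k)$ and $x_k/\|x_k\|\to d$. Take $f_1=g'(0;\cdot)$, and for $i\geqslant2$ take $f_i=\langle u_i-d,\cdot\rangle$ with $u_i\in\partial g_i(0)$. Then $0$ is a KKT point with $\alpha=(1,0,\dots,0)$. But $F_i(x_k)<F_i(0)$ for all $i$ and large $k$, contrary to (a).

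Property (7) implies local polyhedrality, as in Klee [13], by induction on $n$. Indeed, it passes to restrictions to hyperplanes. Take a cube centered at $\bar x$ on which (7) holds. By induction and compactness, $g$ has finitely many affine pieces on each facet. By (7), it has finitely many on the cube. The same argument applies to every $g_i$. □

We turn to generic perturbations. In the next theorem no inequality between $f-g$ and $\Gamma$ is assumed.

**THEOREM 3.2.** *Let $f,g$ be convex, and let $\Gamma$ be a proper lower semicontinuous convex function. For almost every $v$ the following holds. If $(x,v)$ is a stationary pair of $f-g$ with*

$$\Gamma(x)=f(x)-g(x)\quad\text{and}\quad v\in\partial\Gamma(x),\tag{8}$$

*then $x$ is a local minimizer of $f-g-\langle v,\cdot\rangle$.*

*Proof.* Put $\varphi=f-g$ and suppose the assertion false. By Propositions 2.1(a) and 2.2, there is a compact set $S$ of spurious pairs satisfying (8) whose projection $V$ on the second factor has positive measure, and such that each $v\in V$ is a subgradient of $\Gamma$ at only one point. Let $E$ be the projection of $S$ on the first factor, and put

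$$\widehat\Gamma(y)=\max_{(x,v)\in S}\{\varphi(x)+\langle v,y-x\rangle\}.$$

This function is finite and convex, $\widehat\Gamma\leqslant\Gamma$, and $\widehat\Gamma=\Gamma=\varphi$ on $E$.

If $(x',v')\in S$ attains the maximum at a point $x\in E$, then $v'\in\partial\Gamma(x)$, so $x'=x$. Hence $\partial\widehat\Gamma(x)$ is the convex hull of $\{v:(x,v)\in S\}$, and (2) gives

$$\partial(\widehat\Gamma+g)(x)\subset\partial f(x)\quad\text{for }x\in E.\tag{9}$$

For $\eta\geqslant0$ define

$$f_\eta=\max\{f,\widehat\Gamma+g-\eta\},\qquad\varphi_\eta=f_\eta-g=\max\{\varphi,\widehat\Gamma-\eta\}.$$

For $\eta>0$ we have $f_\eta=f$ near $E$. For $\eta=0$, (9) gives $\partial f_0=\partial f$ on $E$. Thus

$$\mu_{f_\eta}(E)=\mu_{f_0}(E)\quad\text{for all }\eta\geqslant0.\tag{10}$$

Let $N$ be a compact neighborhood of $E$. For $\eta>0$, let $V_\eta$ be the set of $v\in V$ for which every point where $\widehat\Gamma-\langle v,\cdot\rangle$ is within $\eta$ of its minimum lies in $N$. For almost every $v\in V$ this convex function has a unique minimizer, which lies in $E$. Hence the sets $V_\eta$ increase to almost all of $V$ as $\eta\downarrow0$.

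Let $(x,v)\in S$ with $v\in V_\eta$, and put

$$c=\varphi(x)-\langle v,x\rangle=\min\,(\widehat\Gamma-\langle v,\cdot\rangle).$$

The pair is spurious and $\varphi_\eta=\varphi$ near $x$, so $\varphi_\eta-\langle v,\cdot\rangle$ takes values below $c$. It is at least $c$ on $E$ and outside $N$. Therefore it attains its global minimum in $N\setminus E$.

Let $\Gamma_\eta$ be the convex envelope of $\varphi_\eta$, which is finite, and put $A=\{y\in N\setminus E:\Gamma_\eta(y)=\varphi_\eta(y)\}$. We have just shown that $V_\eta\subset\partial\Gamma_\eta(A)$. Also $\Gamma_\eta+g\leqslant f_\eta$ with equality on $A$, so $\partial(\Gamma_\eta+g)\subset\partial f_\eta$ on $A$. By Proposition 2.1(b) and (10),

$$|V_\eta|\leqslant\mu_{\Gamma_\eta}(A)\leqslant\mu_{\Gamma_\eta+g}(A)\leqslant\mu_{f_\eta}(N\setminus E)=\mu_{f_\eta}(N)-\mu_{f_0}(E).$$

Letting $\eta\downarrow0$ and using Proposition 2.1(c), we get $|V|\leqslant\mu_{f_0}(N\setminus E)$. Shrinking $N$ to $E$ gives $|V|=0$, a contradiction. □

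This characterizes generic sufficiency for an arbitrary d.c. function.

**COROLLARY 3.1.** *For convex $f,g$, the set $\Sigma(f,g)$ is null if and only if there are countably many proper lower semicontinuous convex functions such that, for almost every $v$, each stationary pair $(x,v)$ satisfies (8) with one of them.*

*Proof.* Sufficiency is Theorem 3.2. Conversely, let $x$ be a local minimizer of $\varphi-\langle v,\cdot\rangle$, where $\varphi=f-g$. Then $x$ is a minimizer on some ball $Q\ni x$ with rational center and radius. The closed convex envelope of $\varphi+\delta_Q$, where $\delta_Q$ is the indicator function, satisfies (8). There are countably many such balls. □

The next lemma shows that a stationary point which can be improved produces an approximate subdifferential missing a fixed large set.

**LEMMA 3.1.** *Let $f$ be convex, $r$ convex and $L$-Lipschitz on $\mathbb R^n$, $\psi=f+r$, $B$ a ball and $\rho>0$. There is a compact set $Z\subset\mathbb B_{\rho+4L}$ with $|Z|\geqslant\omega_n\rho^n$ and the following property.*

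*Let $\gamma$ be continuous and convex on $B$, with $r-\gamma$ convex on $B$. Let $x,y\in\operatorname{Int}B$ and $v$ satisfy*

$$\partial\gamma(x)+v\subset\partial f(x),\qquad(f-\gamma)(y)<(f-\gamma)(x)+\langle v,y-x\rangle.\tag{11}$$

*Then there are $\xi\in[x,y]$ and $0<\tau\leqslant L\|y-x\|$ such that*

$$v\in\partial_{2\tau}f(\xi)-\partial_{2\tau}\gamma(\xi)\quad\text{and}\quad\partial_\tau\psi(\xi)\cap Z=\emptyset.$$

*Proof.* Put $\chi=\psi-4r$ and

$$\Gamma(y)=\max_{\|\zeta\|\leqslant\rho}\ \min_{y'\in B}\{\chi(y')+\langle\zeta,y-y'\rangle\}.$$

The function $\Gamma$ is convex and $\rho$-Lipschitz, and $\Gamma\leqslant\chi$ on $B$. Let $A=\{y\in B:\Gamma(y)=\chi(y)\}$. For $\|\zeta\|\leqslant\rho$, a minimizer of $\chi-\langle\zeta,\cdot\rangle$ on $B$ lies in $A$, and $\zeta$ is a subgradient of $\Gamma$ there. So $\partial\Gamma(A)=\mathbb B_\rho$. The set

$$Z=\partial(\Gamma+4r)(A)$$

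is compact and contained in $\mathbb B_{\rho+4L}$, and $|Z|\geqslant\omega_n\rho^n$ by Proposition 2.1(b).

Now assume (11) and put $d=y-x$. Choose $u\in\partial\gamma(x)$ with $\langle u,d\rangle=\gamma'(x;d)$, and let $w=u+v\in\partial f(x)$. The functions

$$\sigma(t)=f(x+td)-f(x)-t\langle w,d\rangle,\qquad\theta(t)=\gamma(x+td)-\gamma(x)-t\langle u,d\rangle$$

are convex and nonnegative on $[0,1]$ and vanish at $0$. We have $\sigma(1)<\theta(1)$, and $\theta(t)/t\to0$ as $t\downarrow0$. So there is $\lambda\in(0,1)$ with

$$\tau:=\theta(\lambda)=\tfrac12\lambda\theta(1)>0.$$

Put $\xi=x+\lambda d$. By (3), $q_\gamma(\xi,u)=\tau$ and $q_f(\xi,w)=\sigma(\lambda)\leqslant\lambda\sigma(1)<2\tau$. This proves the inclusion for $v=w-u$.

For any function $\phi$ write $\Delta\phi=(1-\lambda)\phi(x)+\lambda\phi(y)-\phi(\xi)$. Then

$$\Delta f\leqslant\lambda\sigma(1)<2\tau,\qquad\tau=\Delta\gamma\leqslant\Delta r\leqslant L\|d\|.\tag{12}$$

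Let $z\in Z$, say $z=\zeta+4u_0$ with $\zeta\in\partial\Gamma(x_0)$, $u_0\in\partial r(x_0)$ and $x_0\in A$. Put

$$D=\psi-\psi(x_0)-\langle z,\cdot-x_0\rangle,\qquad D_0=r-r(x_0)-\langle u_0,\cdot-x_0\rangle.$$

Since $\chi\geqslant\chi(x_0)+\langle\zeta,\cdot-x_0\rangle$ on $B$, we have $D\geqslant4D_0\geqslant0$ on $B$. In particular $q_\psi(\xi,z)=D(\xi)$. Averaging the inequality at $x$ and $y$ with weights $1-\lambda$ and $\lambda$ gives

$$D(\xi)+\Delta\psi\geqslant4\big(D_0(\xi)+\Delta r\big)\geqslant4\Delta r.$$

By (12), $q_\psi(\xi,z)\geqslant3\Delta r-\Delta f>\tau$. So $z\notin\partial_\tau\psi(\xi)$. □

We come to the main result.

**THEOREM 3.3.** *There is a constant $C_n$, depending only on $n$, such that for all convex $f,g$ on $\mathbb R^n$, every ball $B$ and every $R>0$,*

$$|\Sigma_B(f,g)\cap\mathbb B_R|\leqslant C_n\,\kappa_B(g)\,(R+\mathrm{Lip}_B\,g)^{n-1}.\tag{13}$$

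*In particular, let $g$ be essentially polyhedral and $f$ convex. Then for almost every $v$, the local minimizers of $f-g-\langle v,\cdot\rangle$ are exactly the points $x$ with $\partial g(x)+v\subset\partial f(x)$.*

*Proof.* Put $G=\mathrm{Lip}_B\,g$ and $\Lambda=R+G$. We may assume that the set in (13) is nonempty.

*Step 1: reduction to a Lipschitz function $f$.* Let $\tilde f=\inf_y\{f(y)+\Lambda\|\cdot-y\|\}$. If $(x,v)$ is spurious with $x\in\operatorname{Int}B$ and $\|v\|\leqslant R$, then $\partial g(x)+v\subset\partial f(x)\cap\mathbb B_\Lambda$. Hence $\tilde f$ is finite, convex and $\Lambda$-Lipschitz, and

$$\tilde f\leqslant f,\qquad\tilde f(x)=f(x),\qquad\partial\tilde f(x)=\partial f(x)\cap\mathbb B_\Lambda.$$

The pair is therefore spurious for $\tilde f-g$. From now on we assume that $f$ is $\Lambda$-Lipschitz, and we bound the whole set $\Sigma_B(f,g)$.

Take $L\leqslant G$, $r$ and $(\gamma_j)$ as in Definition 2.2. Extend $r$ to a convex $L$-Lipschitz function on $\mathbb R^n$. Put $\psi=f+r$, and let $Z$ be given by Lemma 3.1 with $\rho=\Lambda+L$.

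Partition $\operatorname{Int}B$ into Borel sets $E_j\subset\{g=\gamma_j\}$. On $E_j$ we have $\partial\gamma_j\subset\partial g$. So a spurious pair $(x,v)$ of $f-g$ with $x\in E_j$ is stationary for $f-\gamma_j$. We put it in $S_j'$ if $x$ is a local minimizer of $f-\gamma_j-\langle v,\cdot\rangle$, and in $S_j''$ otherwise. Let $V_j'$ and $V_j''$ be the projections of these Borel sets on the second factor.

*Step 2: $V_j'$ is null.* If $(x,v)\in S_j'$, then $x$ minimizes $f-\gamma_j-\langle v,\cdot\rangle$ on a ball $Q$ with rational center and radius such that $x\in Q\subset B$. Since $\gamma_j(x)=g(x)$, the closed convex envelope of $f-\gamma_j+\delta_Q$ satisfies (8). Theorem 3.2, applied to these countably many envelopes, gives $|V_j'|=0$.

*Step 3: the size of $V_j''$.* Let $S\subset S_j''$ be compact, with projections $E\subset E_j$ and $V$. For $\varepsilon>0$, let $W_\varepsilon$ be the open $\varepsilon$-neighborhood of the compact set $\partial\psi(E)$. By local boundedness and the closed graph property, $\partial_\tau\psi(\xi)\subset W_\varepsilon$ when $\tau$ and $d(\xi,E)$ are small enough.

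For each $(x,v)\in S$ there are points $y$ arbitrarily close to $x$ which satisfy (11) with $\gamma=\gamma_j$. Lemma 3.1 thus yields $\xi\in\operatorname{Int}B$ and $0<\tau\leqslant1$ with

$$v\in\partial_{2\tau}f(\xi)-\partial_{2\tau}\gamma_j(\xi),\qquad\partial_\tau\psi(\xi)\subset W_\varepsilon\setminus Z.$$

Lemma 2.2, applied to $\psi=f+\gamma_j+(r-\gamma_j)$, gives $|V|\leqslant c_n|W_\varepsilon\setminus Z|$. Let $\varepsilon\downarrow0$, and then take the supremum over $S$. By Proposition 2.2,

$$|V_j''|\leqslant c_n\,|\partial\psi(E_j)\setminus Z|.$$

*Step 4: summation.* The sets $\partial\psi(E_j)$ lie in $\mathbb B_\rho$, and they overlap only in null sets by Proposition 2.1(a). The set $Z$ does not depend on $j$. Therefore

$$|\Sigma_B(f,g)|\leqslant c_n|\mathbb B_{\rho+4L}\setminus Z|\leqslant c_n\omega_n\big((\rho+4L)^n-\rho^n\big)\leqslant4nc_n\omega_nL\,(R+6G)^{n-1}.$$

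Taking the infimum over $L$ proves (13). The last assertion follows by exhausting $\mathbb R^n$ with balls, since (2) is necessary at every local minimizer. □

By Proposition 2.3(b), the theorem applies to finite maxima of convex functions with $\varepsilon$-Lipschitz gradients. It gives a bound of order $\varepsilon$ whatever the number of pieces. With a single piece, the same lemmas give a global statement.

**COROLLARY 3.2.** *Let $f$ be convex, and let $g$ be convex and $L$-Lipschitz on $\mathbb R^n$. For all $v\in\mathbb B_R$ outside a set of measure at most $4nc_n\omega_nL(R+7L)^{n-1}$, every $x$ satisfying (2) is a global minimizer of $f-g-\langle v,\cdot\rangle$.*

*Proof.* As in Step 1, we may assume that $f$ is $(R+L)$-Lipschitz. Let $V_N$ be the set of $v$ for which (11) holds with $\gamma=g$ and some $x,y\in\mathbb B_N$. Apply Lemma 3.1 with $r=g$, $B=\mathbb B_{3N}$ and $\rho=R+3L$. It gives $\xi\in\mathbb B_N$ and $\tau\leqslant2LN$. The elements of $\partial_\tau\psi(\xi)$ then have norm at most $R+2L+\tau/(2N)\leqslant\rho$. By Lemma 2.2, $|V_N|\leqslant c_n|\mathbb B_{\rho+4L}\setminus Z|$. Let $N\to\infty$. □

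We now return to the vector problem. Put $e=(1,\dots,1)\in\mathbb R^p$.

**THEOREM 3.4.** *Let all the $g_i$ and $k_j$ be essentially polyhedral, the $f_i$ and $h_j$ convex, and $C$ nonempty, closed and convex. For almost every $v\in\mathbb R^n$ there is a null set $N_v\subset\mathbb R^p$, which is a union of lines parallel to $e$, such that the following holds at every feasible point $\bar x$ whose objective value in $(VP_v)$ is not in $N_v$.*

(a) *If $\bar x$ is a KKT point with bounded multipliers, it is a local weak minimal solution of $(VP_v)$.*

(b) *If (CQ) holds at $\bar x$, then $\bar x$ is a local weak minimal solution of $(VP_v)$ if and only if it is a KKT point.*

*For $p=1$ the set $N_v$ is empty.*

*Proof.* For $b\in\mathbb R^p$ and $M\in\mathbb N$ put

$$\Theta_{b,M}(x)=\max_i\{F_i(x)-b_i\}+M\sum_j\max\{H_j(x),0\}+M\,d(x,C).$$

The function $g^M=\sum_ig_i+M\sum_jk_j$ is essentially polyhedral by Proposition 2.3(a), and

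$$f^{b,M}:=\Theta_{b,M}+g^M=\max_i\Big\{f_i+\sum_{l\ne i}g_l-b_i\Big\}+M\sum_j\max\{h_j,k_j\}+M\,d(\cdot,C)$$

is convex. Define

$$N_v=\{b:\ v\in\Sigma(f^{b,M},g^M)\text{ for some }M\}.$$

The set $\{(v,b):b\in N_v\}$ is measurable by Proposition 2.2. Its section at each $b$ is null by Theorem 3.3. By Fubini's theorem, $N_v$ is null for almost every $v$. Adding a multiple of $e$ to $b$ changes $\Theta_{b,M}$ by a constant, so $N_v$ is a union of lines parallel to $e$. For $p=1$, a null set of this kind is empty.

Let $\bar x$ be as in (a) and put $b=F(\bar x)$. Then $b\notin N_v$, since $b$ differs from the objective value by a multiple of $e$. The multipliers are bounded, and hence so are the normal vectors used in (1). Let $M$ bound the $\beta_j$ and the norms of these vectors. They then lie in $M\,\partial d(\cdot,C)(\bar x)$.

Given a direction $y$, choose $x_i^*$ and $w_j^*$ attaining $g_i'(\bar x;y)$ and $k_j'(\bar x;y)$. From (1),

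$$\langle v,y\rangle\leqslant\sum_i\alpha_iF_i'(\bar x;y)+\sum_j\beta_jH_j'(\bar x;y)+M\,d(\cdot,C)'(\bar x;y)\leqslant\Theta_{b,M}'(\bar x;y).$$

The second inequality uses $F_i(\bar x)=b_i$ for all $i$, $\beta_j\leqslant M$, and complementarity. So $(\bar x,v)$ is a stationary pair of $\Theta_{b,M}$. It is not spurious, because $b\notin N_v$. For feasible $x$ near $\bar x$ this yields

$$\max_i\{F_i(x)-F_i(\bar x)-\langle v,x-\bar x\rangle\}\geqslant0,$$

which proves (a). Part (b) follows from (a) and Lemma 2.1. □

*Remark 3.1.* The constraints are not perturbed. A set of values in which no element strictly dominates another is a Lipschitz graph over a subset of $e^\perp$. Hence $N_v$ meets every such set, in particular the weak Pareto front, in a set of zero $(p-1)$-dimensional measure.

*Example 3.1.* The set $N_v$ cannot be omitted when $p=2$. Let $\gamma$ be the piecewise affine interpolant of $|t|^{3/2}$ at the points $0$ and $\pm2^k$, $k\in\mathbb Z$. It is convex, $\gamma'(0)=0$ and $\gamma(t)\geqslant|t|^{3/2}$. On $\mathbb R^2$, without constraints, take

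$$f_{1,2}(x)=\tfrac12\|x\|^2\pm(x_1+x_2),\qquad g_1(x)=g_2(x)=\gamma(x_1).$$

The $g_i$ are essentially polyhedral by Proposition 2.3(c). Whenever $|v_1|\leqslant1$, the point $\bar x=(0,v_2-v_1)$ is a KKT point, with $\alpha_1-\alpha_2=v_1$. On passing to $\bar x+(t,-t)$, both objectives change by $t^2-\gamma(t)$, which is negative for $0<|t|<1$.

We complete the section with a lower bound.

**PROPOSITION 3.1.** *Let $g$ be convex, $B$ a ball, $G=\mathrm{Lip}_B\,g$ and $R>0$. Let $\ell$ be a line parametrized by arc length, and let $\nu$ be the mass in $\operatorname{Int}B$ of the nonatomic part of the measure $(g|_\ell)''$. For $f=(R+G)\,d(\cdot,\ell)$,*

$$|\Sigma_B(f,g)\cap\mathbb B_{R+G}|\geqslant\omega_{n-1}\,\nu\,R^{n-1}.$$

*Proof.* Let $u$ be the unit direction of $\ell$ and $\gamma=g|_\ell$. The values of $\gamma'$ at the points of $\ell\cap\operatorname{Int}B$ where $\gamma$ is differentiable form a set of measure $\nu$. Discard the countably many values taken on an interval. Let $s=\gamma'(x)$ be one of the others, and let $v=-su+v'$ with $v'\perp u$ and $\|v'\|\leqslant R$. Then

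$$\partial g(x)+v\subset u^\perp\cap\mathbb B_{R+G}=\partial f(x).$$

But $x$ is a strict maximizer of $f-g-\langle v,\cdot\rangle$ on $\ell$, so $(x,v)$ is spurious. □

Taking $g=\frac\varepsilon2\|\cdot\|^2$ and $B=\mathbb B_1$ shows that (13) has the right order in $\kappa_B(g)$ and in $R$. For $n=1$, Theorem 3.3 and Propositions 2.3(d) and 3.1 show that three properties are equivalent: $\Sigma(f,g)$ is null for every convex $f$; the measure $g''$ is purely atomic; $g$ is essentially polyhedral.

**COROLLARY 3.3.** *Let $T\subset\mathbb R^n$ be nonempty and compact. Let $\mathcal G(T)$ consist of the functions $g(x)=\max_{t\in T}\{\langle t,x\rangle+b(t)\}$ with $b$ continuous.*

(a) *$\Sigma(f,g)$ is empty for all convex $f$ and all $g\in\mathcal G(T)$ if and only if $T$ is finite.*

(b) *If $T$ has zero length, $\Sigma(f,g)$ is null for all convex $f$ and all $g\in\mathcal G(T)$.*

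(c) *If some orthogonal projection of $T$ on a line has positive length, in particular if $T$ has Hausdorff dimension greater than one, then $|\Sigma(f,g)|>0$ for some convex $f$ and some $g\in\mathcal G(T)$.*

*Proof.* (a) If $T$ is finite, every $g\in\mathcal G(T)$ is polyhedral. If $T$ is infinite, take $b(t)=-\frac12\|t\|^2$. Then $\nabla g(t)=t$ for $t\in T$, so $g$ is not locally polyhedral. In both cases apply Theorem 3.1 with $p=1$.

(b) Combine Proposition 2.3(c) and Theorem 3.3.

(c) Let $\|u\|=1$, and suppose that $P=\{\langle t,u\rangle:t\in T\}$ has positive length. Take $b(t)=-\frac12\langle t,u\rangle^2$. The function $s\mapsto g(su)$ is differentiable at each $s\in P$, with derivative $s$. So its second derivative has a nonzero nonatomic part, and Proposition 3.1 applies. If the dimension of $T$ exceeds one, such a $u$ exists by the projection theorem of Marstrand and Mattila [15, Chapter 9]. □

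## 4. Application to Stochastic Programming

Expected recourse functions of linear programs with complete recourse, and expected piecewise affine convex losses, have the form

$$g(x)=\mathbb E\,P_\omega(x),\qquad P_\omega(x)=\max_{i\leqslant N(\omega)}\{\langle a_i(\omega),x\rangle+b_i(\omega)\}.\tag{14}$$

We assume that $N,a_i,b_i$ are measurable and that $\mathbb E|P_\omega(x)|<\infty$ for every $x$. A *wall* of a polyhedral function is a hyperplane containing an $(n-1)$-dimensional part of its set of nondifferentiability. There are finitely many walls, and they cover that set.

**THEOREM 4.1.** *For $g$ given by (14), the following are equivalent.*

(a) *$\Sigma(f,g)$ is null for every convex $f$.*

(b) *There is a fixed countable family of hyperplanes to which, almost surely, all the walls of $P_\omega$ belong.*

(c) *$g$ is the sum of a pointwise convergent series of polyhedral convex functions.*

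(d) *$g$ is essentially polyhedral.*

*Proof.* (b) ⇒ (c). Enumerate the family. Let $\Omega_k$ be the event that $k\geqslant0$ is the least integer such that all the walls are among the first $k$ hyperplanes. The convex function $\mathbb E[P_\omega1_{\Omega_k}]$ is affine on each cell cut out by these hyperplanes, so it is polyhedral. These functions sum to $g$.

The implication (c) ⇒ (d) is Proposition 2.3(d), and (d) ⇒ (a) is Theorem 3.3.

(a) ⇒ (b). The walls of $P_\omega$ can be listed measurably, since each is the set where two of its affine pieces agree. Let $\mathcal W$ be the set of hyperplanes which are walls with positive probability. It is countable, because a probability distribution has at most countably many atoms. Let $U$ be the union of these hyperplanes. For independent samples $\omega,\omega'$, almost surely every common wall of $P_\omega$ and $P_{\omega'}$ belongs to $\mathcal W$.

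Almost every line misses the intersection of two given distinct hyperplanes. By Fubini's theorem, for almost every line $\ell$ the common kinks of $P_\omega|_\ell$ and $P_{\omega'}|_\ell$ almost surely lie in $U$. Fix such a line. We have

$$(g|_\ell)''=\mathbb E\,(P_\omega|_\ell)''.$$

An atom of this measure is a kink of $P_\omega|_\ell$ with positive probability. It is then a common kink with positive probability, and so it lies in $U$. By (a) and Proposition 3.1, the measure is purely atomic. Hence almost surely all the kinks of $P_\omega|_\ell$ lie in $U$.

By Fubini's theorem again, for almost every $\omega$ this holds for almost every $\ell$. But a wall outside $\mathcal W$ meets $U$ in a set of zero $(n-1)$-dimensional measure. It would therefore produce a kink outside $U$ on a set of lines of positive measure. So almost surely there is no such wall. □

**COROLLARY 4.1.** *Let $g(x)=\mathbb E\max\{\langle a,x\rangle-b,0\}$, where $(a,b)$ is an integrable random vector with $a\neq0$ almost surely. Then $\Sigma(f,g)$ is null for every convex $f$ if and only if the random hyperplane $\{x:\langle a,x\rangle=b\}$ has a discrete distribution. If all the $g_i$ and $k_j$ in $(VP_v)$ have this form with discrete distributions, the conclusions of Theorem 3.4 hold.*

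*Proof.* The only wall of the integrand is the given hyperplane. Apply Theorems 4.1 and 3.4. □
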